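# The price of an unknown shock distribution in proportional hazard models with nearly logistic relative risk

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The logistic relative risk model of De Blasi and Hjort arises when covariates scale the exponentially distributed shocks of a cumulative damage process, and it satisfies a root-$n$ Bernshteĭn–von Mises theorem. We show that this rate is lost when the shock distribution is only known to lie in a chi-squared ball, of any fixed radius, around the exponential. Follow-up is finite, and the covariates have a density bounded away from zero on a compact convex set. For one covariate with an effect of known sign, the minimax rate for the regression coefficient is exactly $n^{-\omega_0/2}\log n$, where $\omega_0<1$ is an explicit ratio of elliptic integrals. In the same setting we find the exact rates for the baseline hazard level and for hazards outside the covariate range. The lower bounds hold for any number of covariates. For every prior, they exclude root-$n$ posterior contraction outside a meagre set of true parameters. A Beta process, combined with a suitable prior for the shocks, attains the rate for the coefficients up to a logarithmic factor in any fixed dimension.

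*Key words:* analytic continuation, Bernshteĭn–von Mises theorem, Beta processes, cumulative damage, harmonic measure, minimax lower bounds

## 1. Introduction and summary

Let $(T_i,\delta_i,x_i)$, $i=1,\dots,n$, be right censored survival data, with $T_i=\min(T_i^0,C_i)$, $\delta_i=I\{T_i^0\le C_i\}$ and $x_i\in\mathbb R^p$. De Blasi & Hjort (2007), hereafter DH, study the hazard rates

$$\alpha_i(s)=\alpha(s)\,r(\gamma^{\rm t}x_i),\qquad r(w)=\frac{e^w}{1+e^w}.\tag{1}$$

With bounded covariates and a Beta process prior for $A(s)=\int_0^s\alpha$, they obtain the Bernshteĭn–von Mises theorem

$$\sqrt n(\gamma-\hat\gamma)\mid\text{data}\ \to_d\ N_p(0,\Sigma^{-1})\quad\text{in probability}.\tag{2}$$

Their case for a bounded relative risk rests on a cumulative damage mechanism; see also Aalen & Hjort (2002) and Gjessing et al. (2003). Shocks arrive as a Poisson process with intensity $\alpha$, and an individual with accumulated damage $Z$ is alive with probability $e^{-Z}$. If the shock sizes are $\exp(\gamma^{\rm t}x_i)$ times independent copies of $G\sim Q$, then

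$$\alpha_i(s)=\alpha(s)\,\theta_Q(\gamma^{\rm t}x_i),\qquad \theta_Q(w)={\rm E}\{1-\exp(-e^wG)\}.\tag{3}$$

The unit exponential $Q$ gives (1). The mechanism does not single out this $Q$, and DH (section 9) suggest giving the relative risk function a non-parametric prior. We ask how much of (2) can be kept when $Q$ is unknown.

Some restriction is necessary. For $0<t<1$, the law with Laplace transform $1/(1+u^t)$ has $\theta_Q(w)=r(tw)$, so the length of $\gamma$ is not identified if $Q$ is arbitrary; cf. Ridder (1990). We therefore keep $Q$ in a chi-squared ball around the exponential. All parameters are then identified, and inside the covariate range the relative risk can be learned, up to a constant factor, at rate $n^{-1/2}\log n$. Nevertheless, no method estimates $\gamma$ uniformly faster than

$$n^{-\omega_0/2}\log n,$$

however small the ball and even if $A$ is known. The exponent $\omega_0<1$ depends only on the range of $\gamma^{\rm t}x$. If that range is $[-1,1]$, the power is about $n^{-0.19}$. For one covariate with an effect of known sign, the bound is attained, logarithm included.

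Bernshteĭn–von Mises theorems for hazard regression, such as those of Kim (2006), DH, Castillo (2012) and Ning & Castillo (2024), take the relative risk function as known. Single-index methods, such as Huang & Liu (2006), leave it free and estimate only the direction of $\gamma$. The closest statistical results concern frailty models, where Hahn (1994) found singular information and Ishwaran (1996) found optimal rates for the Weibull shape under moment conditions. There a Laplace transform is observed arbitrarily close to the origin, which is where the parameter is identified. In (3) it is observed only on an interval bounded away from the origin, and we know of no earlier rate for that situation.

On the analytic side, Demanet & Townsend (2019) and Brown & Grabovsky (2024) give sharp power laws for extrapolating analytic and completely monotone functions of a *known* argument. Our extrapolation estimator uses the truncation idea of the former. The new difficulty is that the argument contains the unknown $\gamma$. A wrong value of $\gamma$ creates a branch point at $w=-\infty$, and we determine exactly how well that branch point can be hidden by a change of $Q$.

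Section 2 describes the model and the rates, and section 3 collects the analytic tools. Lower bounds are proved in section 4, including one that applies at the exact model (1). Matching estimators are constructed in section 5, and the Beta process posterior is treated in section 6. Section 7 gives numerical values and section 8 some concluding remarks. The technical lemmas are proved in the appendix.

## 2. The cumulative damage model

We first show that (3) is a power series in the logistic function, and then state our conditions. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $n$, on a degree $k$, or on the parameter value in the sets considered.

### 2.1. Shock distributions near the exponential

Let $\mathcal H$ be the space of real functions $h$ on $(0,\infty)$ with $\int h(g)e^{-g}\,dg=0$ and $\|h\|^2=\int h(g)^2e^{-g}\,dg<\infty$. For fixed $\kappa>0$, let $\mathcal Q_\kappa$ be the set of probability laws with density $e^{-g}\{1+h(g)\}$, where $\|h\|\le\kappa$. This is a chi-squared ball, and a complete metric space under $\|h-h'\|$.

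Expand $h=\sum_{j\ge1}a_jL_j$ in the orthonormal Laguerre polynomials, and put $f_h(z)=\sum_{j\ge1}a_jz^j$. The map $h\mapsto f_h$ is an isometry onto the functions in the Hardy space $H^2$ of the unit disc that have real coefficients and vanish at zero.

**Lemma 1**
*For $Q\in\mathcal Q_\kappa$ we have $\theta_Q(w)=R_Q(r(w))$, where*

$$R_Q(z)=z-(1-z)f_h(z).\tag{4}$$

*The derivative of $(1-z)f_h(z)$ is bounded in modulus by $3\|h\|(1-|z|)^{-2}$. Moreover $R_Q'(0)={\rm E}G\gtrsim1$, $0<\theta_Q'\le1$, and $\theta_Q\gtrsim1$ on bounded sets.*

*Proof.* With $z=u/(1+u)$, the classical Laplace transform of $L_j$ reads $\int e^{-ug}L_j(g)e^{-g}\,dg=(1-z)z^j$. This gives (4). The derivative bound follows from $|a_j|\le\|h\|$. Since $L_1(g)=1-g$, we have $R_Q'(0)=1-a_1={\rm E}G$. The Cauchy–Schwarz inequality gives $\Pr\{G\le g\}\le\{(1+\kappa^2)g\}^{1/2}$, which implies the two lower bounds. Finally, $\theta_Q'(w)={\rm E}\{e^wG\exp(-e^wG)\}$. ∎

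### 2.2. Conditions and rates

The following conditions are in force throughout.

* The triples $(T_i^0,C_i,x_i)$ are i.i.d. and follow (3). Given $x_i$, the variables $T_i^0$ and $C_i$ are independent. The law of $(C_i,x_i)$ is fixed but need not be known.
* Follow-up is finite: $C_i\le\tau$, and $\Pr\{C_i=\tau\mid x_i\}$ is bounded away from zero.
* The covariates take values in a compact convex set $\mathcal X$ with non-empty interior, and have a density bounded away from zero there.
* The parameters satisfy $Q\in\mathcal Q_\kappa$, $\Lambda=A(\tau)\in[\Lambda_-,\Lambda_+]$ with $0<\Lambda_-<\Lambda_+$, and $\gamma\in\Gamma$. The set $\Gamma$ is compact, is the closure of its interior, and does not contain $0$.

Write $m(x)=\Lambda\theta_Q(\gamma^{\rm t}x)$ for the cumulative hazard at $\tau$, and $[w_-,w_+]$ for the range of $\gamma^{\rm t}x$ over $\mathcal X$. Thus $\Lambda$ is the ceiling that $m$ approaches as $\gamma^{\rm t}x\to\infty$.

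Consider the harmonic function on the unit disc slit along $[r(w_-),r(w_+)]$ that equals $1$ on the slit and $0$ on the circle. Let $\omega(w)$ be its value at $r(w)$. To give it explicitly, put $S=1+2e^w$, $S_\pm=1+2e^{w_\pm}$ and

$$\mathcal I(y)=\int_0^y[(1-s^2)\{1-(S_-/S_+)^2s^2\}]^{-1/2}\,ds.$$

Then

$$\omega(w)=\frac{\mathcal I(S/S_-)}{\mathcal I(1)}\ \ (w<w_-),\qquad \omega(w)=\frac{\mathcal I(S_+/S)}{\mathcal I(1)}\ \ (w>w_+).\tag{5}$$

Indeed, $S=(1+z)/(1-z)$ maps the upper half disc onto a quadrant. The Schwarz–Christoffel map $\mathcal I(S/S_-)$ takes this to a rectangle in which the semicircle and the slit are opposite sides.

Put $\omega_0=\omega(-\infty)=\mathcal I(1/S_-)/\mathcal I(1)\in(0,1)$. We consider three estimands $\psi$, with the following rates $\varepsilon_n$:

$$\begin{array}{ll}
\psi=\gamma: & \varepsilon_n=n^{-\omega_0/2}\log n,\\[2pt]
\psi=m(x_0),\ \text{with }\gamma^{\rm t}x_0\notin[w_-,w_+]: & \varepsilon_n=n^{-\omega(\gamma^{\rm t}x_0)/2},\\[2pt]
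\psi=\Lambda: & \varepsilon_n=(\log n)^{-1/2}.
\end{array}\tag{6}$$

The exponents are evaluated at the true $\gamma$. We also write $\omega_*$ for the value of $\omega_0$ that belongs to the shifted range $[w_--\log2,\,w_+-\log2]$.

## 3. Chebyshev expansions of the relative risk

The lower and upper bounds both use a change of variable that turns the disc into an ellipse. Off $[-1,1]$, let $v(y)=y+\sqrt{y^2-1}$, with the branch for which $|v|>1$. Let $E(\rho)$ be the interior of the ellipse $|v|=\rho$.

There are a number $\rho>1$ and a conformal map $\varphi$ of the unit disc onto $E(\rho)$, real and increasing on $(-1,1)$, that takes $[r(w_-),r(w_+)]$ onto $[-1,1]$. To obtain it, move the interval to a symmetric position $[-\ell,\ell]$ by a real Möbius automorphism. Then invert Schwarz's map $y\mapsto\ell\,{\rm sn}\{(2K/\pi)\arcsin y\}$, with modulus $\ell^2$ and quarter period $K$ (Nehari, 1952, Ch. VI). The map $\varphi$ extends conformally across the circle, and $\varphi$ and $\rho$ depend smoothly on $w_\pm$. All bounds below are uniform over compact families of non-degenerate intervals.

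The variables $w$, $z=r(w)$ and $y=\varphi(z)$ are always linked in this way. Uniqueness for the Dirichlet problem gives

$$|v(y)|=\rho^{1-\omega(w)},\qquad\text{in particular}\qquad \sigma:=|v(\varphi(0))|=\rho^{1-\omega_0}.\tag{7}$$

Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials of the first and second kind, and define

$$b_j(F)=\frac2\pi\int_{-1}^1F(y)\mathsf U_j(y)\sqrt{1-y^2}\,dy,\qquad {\rm rem}_k(F)=F(y_0)-\sum_{j<k}b_j(F)\mathsf U_j(y_0).$$

Here $y_0$ lies in a compact subset of $(\varphi(0),\varphi(1))\setminus[-1,1]$, so that $|\mathsf U_j(y_0)|\lesssim|v(y_0)|^j$.

**Lemma 2**
*For $Q\in\mathcal Q_\kappa$, put $F_Q(y)=R_Q(z)/\{z(1-z)\}$. Then*

$$b_j(F_Q)=2\rho^{-j-1}\{\varphi'(1)+e_j\}\ \text{ with }\sum_je_j^2\lesssim1,\qquad |{\rm rem}_k(F_Q)|\lesssim|v(y_0)|^k\rho^{-k}.$$

The next lemma measures the effect of a wrong scale. Let $R$ be analytic in the disc and real on $(-1,1)$, with $R(0)=0$ and $|R'(z)|\le B(1-|z|)^{-2}$. For real $t$ and $\beta$, put

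$$D(y)=\frac{R(r(tw+\beta))-R(z)}{z(1-z)},\qquad d_k=\frac{B\,|t-1|}{k\,\sigma^k}.\tag{8}$$

With $R=R_Q$, $B=1+3\kappa$ and $\beta=0$, this means that

$$\frac{\theta_Q(tw)}{z(1-z)}=F_Q(y)+D(y).\tag{9}$$

**Lemma 3**
*For all large $k$, and $|\beta|\le|t-1|\le k^{-3}$, the following hold.*

*(a) The partial sum $P$ of degree $k-1$ of the expansion of $D$ in the $\mathsf T_j$ satisfies $|D-P|\lesssim d_k$ on $[-1,1]$ and $|P|\lesssim\rho^kd_k$ on $E(\rho e^{1/k})$.*

*(b) If $R'(0)\gtrsim B$, then $|b_{k-1}(D)|\gtrsim d_k$.*

*(c) We have $|{\rm rem}_k(D)|\lesssim|v(y_0)|^kd_k$, and $|b_j(D)|\lesssim k^4\sigma^{k-j}d_k$ for $j<k$.*

Since $\sigma<\rho$, a wrong scale makes the coefficients decay more slowly than any $Q$ can explain. To reach the range $|t-1|\le k^{-3}$ we need a crude global bound.

**Lemma 4**
*On a fixed interval, let $m_i(x)=\Lambda_i\theta_{Q_i}(\gamma_ix)$ for $i=1,2$, where $Q_i\in\mathcal Q_\kappa$ and $\Lambda_i,\gamma_i$ lie in a fixed compact subset of $(0,\infty)$. There is an $a>0$ such that $|\gamma_1-\gamma_2|\lesssim\|m_1-m_2\|_2^a$.*

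## 4. Lower bounds

In this section $p$ is arbitrary and the shape $A/\Lambda$ is held fixed. For two parameter points with curves $m_1$ and $m_2$, the Kullback–Leibler divergence for one observation is

$${\rm E}\int_0^\tau Y(s)\{m_1\log(m_1/m_2)-m_1+m_2\}(x)\,d(A/\Lambda)(s)\le\sup_{\mathcal X}\frac{(m_1-m_2)^2}{m_2},$$

where $Y(s)=I\{T\ge s\}$. By Pinsker's inequality and lemma 1, the total variation distance between the laws of the two samples satisfies

$${\rm TV}\lesssim\sqrt n\,\sup_{\mathcal X}|m_1-m_2|.\tag{10}$$

### 4.1. The local minimax bound

**Theorem 1**
*Assume the conditions of section 2.2, and let $(\psi,\varepsilon_n)$ be one of the pairs in (6). Let $\mathcal U$ be a non-empty open subset of $\Gamma\times\mathcal Q_\kappa\times[\Lambda_-,\Lambda_+]$. In the second case, suppose that $\gamma^{\rm t}x_0\notin[w_-,w_+]$ on $\mathcal U$. For any estimators $\hat\psi_n$, possibly randomized, and any $\eta_n\to0$,*

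$$\liminf_{n\to\infty}\ \sup_{\mathcal U}\ \Pr\{|\hat\psi_n-\psi|>\eta_n\varepsilon_n\}\ge\tfrac12.$$

*In the first two cases the same holds with $\Lambda$ fixed and known.*

*Proof.* Choose a point $(\gamma,Q_*,\Lambda)\in\mathcal U$ with $\gamma$ interior to $\Gamma$ and with $Q_*$ at distance less than $\kappa$ from the exponential. In the third case take also $\Lambda<\Lambda_+$. For each small $\eta>0$ and all large $n$, we construct two parameter points within $O(\eta)$ of this one. Their curves will differ by $O(\eta n^{-1/2})$ on $\mathcal X$, and their values of $\psi$ by $\gtrsim\eta\varepsilon_n$. By (10), the two error probabilities then sum to at least $1-O(\eta)$, and the theorem follows on letting $\eta\to0$.

To keep the densities non-negative, we use the standard splitting of a perturbation into its positive and negative parts $h^\pm$. Let $q_*$ be the density of $Q_*$. For $h\in\mathcal H$ with $\|h\|\le1$, let $Q_h^\pm$ have density

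$$(1-\mu)q_*(g)+h^\pm(g)e^{-g},\qquad\mu=\int h^+e^{-g}\,dg=\int h^-e^{-g}\,dg\le\tfrac12.$$

These are probability laws. They depend on $h$ in a Lipschitz manner, and equal $Q_*$ at $h=0$. Their functions (4) satisfy

$$R_h^+(z)-R_h^-(z)=-(1-z)f_h(z).\tag{11}$$

Use the map $\varphi$ that belongs to $\gamma$, and take $k=\lceil\log n/(2\log\rho)\rceil$, so that $\rho^k\asymp\sqrt n$.

*The coefficients.* Put $t=1+\eta k(\sigma/\rho)^k$ and $\beta=0$. By (7), $t-1\asymp\eta\varepsilon_n$, so lemma 3 applies, with $d_k=B\eta\rho^{-k}$. For $R$ as in that lemma, let $\mathcal LR\in\mathcal H$ be the function $h$ with $f_h(z)=-zP(\varphi(z))$. The map $\mathcal L$ is linear, and lemma 3(a) gives $\|\mathcal LR\|\lesssim B\eta$.

By the derivative bound in lemma 1, the map $h\mapsto\mathcal LR_h^-$ takes the unit ball of $\mathcal H$ into a ball of radius $O(\eta)$, and has Lipschitz constant $O(\eta)$. For small $\eta$ it therefore has a fixed point $h$, with $\|h\|\lesssim\eta$. Let $D$ and $P$ be formed from $R_h^-$. Then (8) and (11) give

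$$\theta_{Q_h^+}(w)-\theta_{Q_h^-}(tw)=z(1-z)\{P(y)-D(y)\}=O(\eta\rho^{-k})\quad\text{on }[w_-,w_+].$$

The required points are $(\gamma,Q_h^+,\Lambda)$ and $(t\gamma,Q_h^-,\Lambda)$. Their rates $\varepsilon_n$ are asymptotically equal, because $(t-1)\log n\to0$.

*The hazard at $x_0$.* Take $f_h(z)=\eta\rho^{-k}z\,\mathsf T_k(\varphi(z))$, so that $\|h\|\le\eta$. The difference (11) is at most $\eta\rho^{-k}$ in modulus on the covariate range. At $w=\gamma^{\rm t}x_0$ its modulus is $\gtrsim\eta\rho^{-k}|v(y)|^k\asymp\eta\varepsilon_n$. Use the points $(\gamma,Q_h^\pm,\Lambda)$.

*The ceiling.* Put $l=\lceil\log n/|\log r(w_+)|\rceil$ and $\epsilon=\eta/\sqrt l$. Write the density of $Q_h^-$ as $e^{-g}(1+\bar h)$. For small $\eta$, the map $h\mapsto\epsilon(\bar h-\sum_{j=1}^lL_j)$ is a contraction of the unit ball, and its fixed point has norm $O(\eta)$. At the fixed point, (11) becomes

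$$R_h^+(z)=(1+\epsilon)R_h^-(z)-\epsilon z^{l+1}.$$

Since $z^l\le1/n$ on the covariate range, we may use $(\gamma,Q_h^+,\Lambda)$ and $(\gamma,Q_h^-,(1+\epsilon)\Lambda)$. ∎

Because the bound holds in every open set, it also constrains the behaviour at fixed parameter values.

**Corollary 1**
*Fix the true $A$, any sequence of priors, and $\eta_n\to0$. The set of $(\gamma_{\rm tr},Q_{\rm tr})\in\Gamma\times\mathcal Q_\kappa$ at which*

$$\Pi\{|\gamma-\gamma_{\rm tr}|\le\eta_nn^{-\omega_0/2}\log n\mid\text{data}\}\to_p1$$

*is meagre. In particular, (2) with a root-$n$ consistent centring can hold only on a meagre set.*

*Proof.* Let $\hat\gamma_n$ be a draw from the posterior. Let $\mathcal F_N$ be the set of true values at which $\Pr\{|\hat\gamma_n-\gamma_{\rm tr}|\le\eta_n\varepsilon_n\}\ge3/4$ for all $n\ge N$. By (10) and the continuity of $\varepsilon_n$, these probabilities are upper semicontinuous, so $\mathcal F_N$ is closed. By theorem 1 it has empty interior. The set in question is contained in $\bigcup_N\mathcal F_N$. ∎

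### 4.2. A bound at the logistic model itself

One of the two points can be taken to be exactly the model (1), and the other to have a shock density with uniformly small relative error. The exponent $\omega_0$ is then replaced by $\omega_*$, which is still less than one.

**Theorem 2**
*Assume the conditions of section 2.2. Fix $A$ and an interior point $\gamma$ of $\Gamma$, and let $\gamma_n=(1+n^{-\omega_*/2})\gamma$. There are shock densities $q_n$ with $\sup_g|e^gq_n(g)-1|\to0$ such that the total variation distance between a sample of size $n$ from (3) with $(\gamma_n,q_n,A)$ and one from (1) with $(\gamma,A)$ tends to zero.*

*Proof.* Use the variable $w=\gamma_n^{\rm t}x-\log2$ and the map $\varphi$ for its range, with $\rho^k\asymp\sqrt n$. Apply lemma 3 with $R(z)=2z/(1+z)$, $B=2$, $t=(1+n^{-\omega_*/2})^{-1}$ and $\beta=(t-1)\log2$. Then

$$r(\gamma_n^{\rm t}x)=R(z),\qquad r(\gamma^{\rm t}x)=R(z)+z(1-z)D(y),$$

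and (7) gives $d_k\asymp n^{-1/2}/k$.

Write $-zP(\varphi(z))=\sum_{j\ge1}a_jz^j$. By lemma 3(a), this function is $O(1/k)$ on a disc of radius $1+1/(Ck)$, for some constant $C$. Parseval's identity on that disc and the Cauchy–Schwarz inequality give $\sum|a_j|\lesssim k^{-1/2}$. Define

$$q_n(g)=e^{-g}+2e^{-2g}\sum_{j\ge1}a_jL_j(2g).$$

Since $|L_j(2g)|\le e^g$ (Szegő, 1975, (7.21.3)), we have $\sup|e^gq_n-1|\lesssim k^{-1/2}$. Also $q_n$ integrates to one, so it is a density for large $n$. The calculation in lemma 1 shows that its relative risk at $\gamma_n^{\rm t}x$ is $R(z)+z(1-z)P(y)$. This differs from $r(\gamma^{\rm t}x)$ by $O(d_k)=o(n^{-1/2})$, and (10) applies. ∎

Suppose that a prior of any kind satisfies (2), with a root-$n$ consistent centring, under the model (1). By theorem 2, its equal-tailed credible intervals for a non-zero coefficient have coverage tending to zero under $(\gamma_n,q_n,A)$.

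## 5. Frequentist estimators attaining the bounds

Let now $p=1$ and $\mathcal X=[x_-,x_+]$. Divide $\mathcal X$ into $\lceil\sqrt n\,\rceil$ equal bins. Let $\hat m(x)$ be the Nelson–Aalen estimator at $\tau$, computed from the individuals in the bin that contains $x$.

**Lemma 5**
*We have ${\rm E}\|\hat m-m\|_2^2\lesssim n^{-1/2}$. For every bounded non-random function $K$,*

$${\rm E}\Big|\int_{\mathcal X}(\hat m-m)K\,dx\Big|\lesssim n^{-1/2}\sup|K|.$$

Our estimator of $\gamma$ is the scale that minimizes the modulus of a single Chebyshev coefficient of $\hat m$, of order about $\log n$.

**Theorem 3**
*Assume the conditions of section 2.2, with $p=1$, $\Gamma\subset(0,\infty)$ and $x_0\notin\mathcal X$. For each pair in (6) there is an estimator with $\hat\psi_n-\psi=O_p(\varepsilon_n)$, uniformly in $(\gamma,Q,A)$. On the subclass where $\sup|h|\le\kappa$, the coefficient $\gamma$ can be estimated uniformly at rate $n^{-\omega_*/2}(\log n)^2$.*

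Thus the three rates in (6) are exact, and the power of $n$ in theorem 2 cannot be improved.

*Proof.* Let $\tilde\gamma$ minimize $\inf_{\Lambda,Q}\|\hat m-\Lambda\theta_Q(\gamma'\,\cdot)\|_2$ over $\gamma'\in\Gamma$. Lemmas 4 and 5 give $\tilde\gamma-\gamma=O_p(n^{-a/4})$. We may therefore work on the event $|\tilde\gamma-\gamma|\le\Delta$, where $\Delta=(\log n)^{-4}$.

Put $k=\lceil\log n/(2\log\rho)\rceil$, with $\rho$ evaluated at $\tilde\gamma$. For large $n$, this $k$ takes one of three non-random values. As $\gamma'$ varies within $2\Delta$ of $\gamma$, the powers of $\rho$, $\sigma$ and $|v(y_0)|$ up to order $k$ change only by bounded factors. Here $y_0=\varphi(r(\gamma'x_0))$. In particular $\rho^k\asymp\sqrt n$ throughout this window.

For a trial value $\gamma'$, use $w=\gamma'x$ and the corresponding $\varphi$. As $dy=\gamma'\varphi'(z)z(1-z)\,dx$, the $j$th coefficient of $\hat m/\{z(1-z)\}$ is

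$$\hat b_j(\gamma')=\int_{\mathcal X}\hat m(x)K_j(x,\gamma')\,dx,\qquad K_j=\frac{2\gamma'}\pi\varphi'(z)\mathsf U_j(y)\sqrt{1-y^2}.$$

By (9), with $t=\gamma/\gamma'$,

$$\hat b_j(\gamma')=\Lambda b_j(F_Q)+\Lambda b_j(D)+\int_{\mathcal X}(\hat m-m)K_j\,dx.\tag{12}$$

Let $Z_j$ be the supremum of the modulus of the last term over $|\gamma'-\gamma|\le2\Delta$. We have $|K_j|\lesssim1$. Moreover, $1-y^2$ is $(x-x_-)(x_+-x)$ times a smooth positive function of $(x,\gamma')$, so $|\partial K_j/\partial\gamma'|\lesssim(j+1)^3$. Bound the supremum by the value at $\gamma$ plus the integral of the modulus of the derivative. Lemma 5 then gives

$${\rm E}Z_j\lesssim n^{-1/2}\{1+\Delta(j+1)^3\}\lesssim n^{-1/2}\quad\text{for }j\lesssim\log n.\tag{13}$$

*The coefficient.* Let $\hat\gamma$ minimize $|\hat b_{k-1}(\gamma')|$ over $|\gamma'-\tilde\gamma|\le\Delta$. At $\gamma'=\gamma$ we have $D=0$, so lemma 2 gives $|\hat b_{k-1}(\hat\gamma)|\lesssim n^{-1/2}+Z_{k-1}$. From now on, all quantities are evaluated at $\gamma'=\hat\gamma$, where $|t-1|\lesssim\Delta=o(k^{-3})$. Equations (12) and (13), with lemmas 2 and 3(b), yield

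$$d_k\lesssim|b_{k-1}(D)|\lesssim n^{-1/2}+Z_{k-1}=O_p(n^{-1/2}).\tag{14}$$

Hence $\hat\gamma-\gamma=O_p(k\sigma^kn^{-1/2})=O_p(n^{-\omega_0/2}\log n)$.

*The hazard at $x_0$.* With $z_0=r(\hat\gamma x_0)$, use the estimator $z_0(1-z_0)\sum_{j<k}\hat b_j(\hat\gamma)\mathsf U_j(y_0)$. By lemmas 2 and 3(c), its error is bounded by a constant times

$$|v(y_0)|^k(\rho^{-k}+d_k)+\sum_{j<k}|v(y_0)|^jZ_j=O_p(|v(y_0)|^kn^{-1/2}).$$

By (7), this is the stated rate.

*The ceiling.* With $l=\lfloor k/2\rfloor$, put

$$\hat\Lambda=\frac1{2l\varphi'(1)}\sum_{j<l}\rho^{j+1}\hat b_j(\hat\gamma).$$

By lemma 2 and the Cauchy–Schwarz inequality, the first term of (12) contributes $\Lambda+O(l^{-1/2})$. By lemma 3(c) and (14), the second contributes $O_p\{k^4(\sigma/\rho)^{k/2}\}$. The third contributes $O_p(n^{-1/4})$. The last two are negligible compared with $l^{-1/2}$.

*Bounded $h$.* Repeat the construction of $\hat\gamma$ with $w=\gamma'x-\log2$, $\beta=(t-1)\log2$ and

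$$R(z)=\theta_Q(w+\log2)=\frac{2z}{1+z}-\int_0^\infty\exp\Big(-g\,\frac{1+z}{1-z}\Big)h(g)\,dg.$$

The integral is at most $\kappa|1-z|^2/(1-|z|^2)$ in modulus. So both $R$ and $F=R/\{z(1-z)\}$ are $O\{(1-|z|)^{-1}\}$. Cauchy's estimate gives $B\lesssim1$, while $R'(0)=2{\rm E}G\gtrsim1$. Cauchy's formula on the boundary of $E(\rho e^{-1/k})$, together with (18) below, gives $|b_{k-1}(F)|\lesssim k\rho^{-k}$. Thus (14) holds with one extra factor $k$. ∎

## 6. Bayesian asymptotics: posterior contraction

We return to general $p$, and extend the construction of DH by a prior for $Q$. Individual $i$ has hazard increments $r_i\,dA(s)$, where $r_i=\theta_Q(\gamma^{\rm t}x_i)$. The parameters $A$, $\gamma$ and $Q$ are a priori independent, and $A$ is a Beta process $(c,A_0)$ (Hjort, 1990).

Let $W=\max|\gamma^{\rm t}x|$ over $\Gamma\times\mathcal X$. We require that the prior on $\mathcal Q_\kappa$ satisfies, for some $C$ and all small $\epsilon$,

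$$\Pi\Big\{\sup_{|w|\le W}|\theta_Q(w)-\theta_{Q_{\rm tr}}(w)|\le\epsilon\Big\}\ge\exp\{-C\log^2(1/\epsilon)\}.\tag{15}$$

A single prior can do this for every $Q_{\rm tr}\in\mathcal Q_\kappa$. By (4), the first $O(\log(1/\epsilon))$ Laguerre coefficients determine $\theta_Q$ to within $\epsilon$ on $[-W,W]$. So these functions have $\epsilon$-nets of size $\exp\{O(\log^2(1/\epsilon))\}$. For each $j\ge1$, spread mass $2^{-j}$ uniformly over such a $2^{-j}$-net.

**Theorem 4**
*Assume the conditions of section 2.2, and (15). Let $A_0$ be continuous and finite on $[0,\tau]$, and let $c$ be bounded away from zero and infinity there. Let the prior for $\gamma$ be supported on $\Gamma$, with a density bounded away from zero near the interior point $\gamma_{\rm tr}$. Then*

$$\Pi\{|\gamma-\gamma_{\rm tr}|>n^{-\omega_0/2}(\log n)^{p+4}\mid\text{data}\}\to_p0.$$

*Proof. Step 1: reduction to the partial likelihood.* Theorem 2 of DH uses only that $r_i\in(0,1)$. It gives the integrated likelihood, up to a factor free of $(\gamma,Q)$, as

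$$e^{-H_n}\prod_{i:\delta_i=1}r_i\int_0^1\prod_{j\ne i}\{1-Y_j(T_i)r_ju\}(1-u)^{c(T_i)-1}\,du,$$

where, after telescoping their sum,

$$H_n=\int_0^\tau\!\!\int_0^1\Big[1-\prod_j\{1-Y_j(s)r_ju\}\Big]c(s)u^{-1}(1-u)^{c(s)-1}\,du\,dA_0(s).$$

We argue as in their lemma 8. The square bracket is at most $\min(1,nu)$, so $0\le H_n\lesssim\log n$. With probability tending to one, $\sum_jY_j(\tau)\gtrsim n$, and then $S_i=\sum_jY_j(T_i)r_j\asymp n$. For $u\le1/2$, the $i$th integrand lies between $\exp(-S_iu-Cu-nu^2)$ and $\exp(-S_iu+Cu)$. The integral over $u>1/2$ is exponentially small. So the $i$th integral is $S_i^{-1}\{1+O(1/n)\}$.

The log integrated likelihood therefore equals the log partial likelihood $\ell_n$, plus a constant, plus a term that is $O(\log n)$ uniformly in $(\gamma,Q)$.

*Step 2: contraction on the covariate range.* Write $\vartheta(x)=\theta_Q(\gamma^{\rm t}x)$, and let $\vartheta_0$ be the true function. The ratio

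$$\lambda(s)=\sum_iY_i(s)\vartheta_0(x_i)\Big/\sum_iY_i(s)\vartheta(x_i),$$

set to $1$ when nobody is at risk, is predictable. It lies in a fixed compact interval $\mathcal J\subset(0,\infty)$. We have

$$\ell_n(\vartheta)-\ell_n(\vartheta_0)=\sum_i\int_0^\tau\log\{\lambda(s)\vartheta(x_i)/\vartheta_0(x_i)\}\,dN_i(s),$$

where $N_i$ is the counting process of individual $i$. The exponential supermartingale for half of this sum gives

$${\rm E}\exp\Big[\tfrac12\{\ell_n(\vartheta)-\ell_n(\vartheta_0)\}+\tfrac12\int_0^\tau\sum_iY_i\big\{\sqrt{\vartheta_0(x_i)}-\sqrt{\lambda\vartheta(x_i)}\big\}^2\,dA_{\rm tr}\Big]\le1.$$

The integral is $\gtrsim\min_{\lambda\in\mathcal J}V_n(\lambda,\vartheta)$, where $V_n(\lambda,\vartheta)=\sum_iY_i(\tau)(\vartheta_0-\lambda\vartheta)^2(x_i)$. The summands of $V_n$ are i.i.d. and bounded, so $-\log{\rm E}\,e^{-V_n(\lambda,\vartheta)}\gtrsim n\|\vartheta_0-\lambda\vartheta\|_2^2$.

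Apply Markov's inequality to both bounds, over a $1/n$-net for $(\lambda,\vartheta)$ of size $\exp\{O(\log^2n)\}$. Moving to a nearest net point changes $\ell_n$, $V_n$ and $n\|\vartheta_0-\lambda\vartheta\|_2^2$ by $O(1)$. So, for some $C$ and with probability tending to one,

$$\ell_n(\vartheta)-\ell_n(\vartheta_0)\le C\log^2n-C^{-1}n\min_{\lambda\in\mathcal J}\|\vartheta_0-\lambda\vartheta\|_2^2\quad\text{for all }\vartheta.$$

On the set $\sup|\vartheta-\vartheta_0|\le1/n$ the left-hand side is $O(1)$, and this set has prior mass at least $\exp\{-O(\log^2n)\}$. By step 1, the posterior concentrates on those $\vartheta$ for which $\|\vartheta_0-\lambda\vartheta\|_2\lesssim n^{-1/2}\log n$ for some $\lambda\in\mathcal J$.

*Step 3: from the curve to the coefficients.* Take such a pair $(\lambda,\vartheta)$. Every $\theta_Q$ is analytic and bounded by $2$ in the strip $|{\rm Im}\,w|<\pi/2$. Hence $\vartheta_0-\lambda\vartheta$ is within $1/n$ on $\mathcal X$, together with its gradient, of a polynomial $P$ of degree $N\asymp\log n$.

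Markov's inequality for convex bodies (Wilhelmsen, 1974) states that $\sup|\nabla P|\lesssim N^2\sup|P|$. So $|P|$ exceeds half its maximum on a set of volume $\gtrsim N^{-2p}$, and $\sup|P|\lesssim N^p\|P\|_2$. It follows that $\vartheta_0-\lambda\vartheta$ and its gradient are $O(\epsilon)$ on $\mathcal X$, where $\epsilon=n^{-1/2}(\log n)^{p+3}$.

The gradients of $\vartheta_0$ and $\lambda\vartheta$ are positive multiples of $\gamma_{\rm tr}$ and $\gamma$. Therefore $|\gamma-t\gamma_{\rm tr}|\lesssim\epsilon$, with $t=|\gamma|/|\gamma_{\rm tr}|$, and

$$|\theta_{Q_{\rm tr}}(w)-\lambda\theta_Q(tw)|\lesssim\epsilon\quad\text{on the true range }[w_-,w_+].$$

Choose $k$ with $\rho^k\asymp1/\epsilon$. Lemma 4 gives $|t-1|\le k^{-3}$ for large $n$. Divide the last difference by $z(1-z)$ and apply $b_{k-1}$. By (9) and lemmas 2 and 3(b), we get $d_k\lesssim\epsilon$. Thus $|\gamma-\gamma_{\rm tr}|\lesssim k\epsilon^{\omega_0}$, which is $o\{n^{-\omega_0/2}(\log n)^{p+4}\}$. ∎

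## 7. Illustration

Table 1 evaluates (5) when the linear predictor ranges over $[-w_+,w_+]$. Each entry should be compared with the exponent $1/2$ in (2).

*Table 1. Optimal exponents for estimating $\gamma$*

| $w_+$ | 0.5 | 1 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| $\omega_0/2$ (chi-squared ball) | 0.14 | 0.19 | 0.29 | 0.36 | 0.45 |
| $\omega_*/2$ (bounded relative error) | 0.20 | 0.26 | 0.34 | 0.40 | 0.46 |

The two ends of the range play different roles. Formula (5) implies $\omega_0\le(2/\pi)\arcsin\{1/(1+2e^{w_-})\}$, whatever the value of $w_+$. Adding individuals of very high risk therefore cannot restore the parametric exponent. It is approached only when the range includes individuals of very low risk.

## 8. Concluding remarks

We end with two comments, on the interpretation of the bounds and on their limits.

*What the logistic assumption supplies*

DH argue that the Cox model may exaggerate the hazard of individuals with extreme covariates. Theorem 1 limits what the data can say about such individuals. The exponent $\omega(w)$ tends to zero as $w\to\infty$, and the ceiling itself is learned no faster than $(\log n)^{-1/2}$. The root-$n$ precision for $\gamma$ and $A$ in model (1) thus depends on the exact exponential form of the shocks. By theorem 2, no goodness-of-fit test can verify that form accurately enough to justify the usual intervals for $\gamma$.

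*What remains open*

For $p>1$, theorems 1 and 4 give the same power of $n$ for $\gamma$, but different powers of $\log n$, and theorem 4 is stated at a fixed true value. We have not determined the minimax constants. Nor have we shown that credible sets from the posterior of section 6 have correct coverage at the slower rate.

## Appendix: proof of lemmas 2–5

We estimate Chebyshev coefficients by contour integrals, a classical method (Elliott, 1964). With $v=v(\xi)$, the generating functions of the two families give

$$\frac1{\xi-y}=\frac2{v-v^{-1}}\Big\{1+2\sum_{j\ge1}v^{-j}\mathsf T_j(y)\Big\}\quad\text{for }y\in[-1,1],\tag{16}$$

$$\frac1{\xi-y}=2\sum_{j<k}v^{-j-1}\mathsf U_j(y)+v^{-k}\,\frac{\mathsf U_k(y)-v^{-1}\mathsf U_{k-1}(y)}{\xi-y}\quad\text{for }y\ne\xi.\tag{17}$$

Suppose that $F(y)=\int(\xi-y)^{-1}\,d\nu(\xi)$, for a complex measure $\nu$ whose support is bounded away from $[-1,1]$ and from $y_0$. Then (17) implies

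$$b_j(F)=2\int v^{-j-1}\,d\nu,\qquad|{\rm rem}_k(F)|\lesssim|v(y_0)|^k\int|v|^{-k}\,d|\nu|.\tag{18}$$

*Proof of lemma 2*

By (4), $F_Q=1/(1-z)-f_h(z)/z$. The function $1/(1-z)-\varphi'(1)/\{\varphi(1)-y\}$ is analytic on the closed ellipse, and $f_h(z)/z$ has $H^2$ norm at most $\kappa$. By Cauchy's formula, $F_Q$ has the representation above with a measure $\nu$ on the curve $|v|=\rho$. This measure consists of an atom $\varphi'(1)$ at $v=\rho$ and a density with bounded $L_2$ norm.

Now apply (18). The $e_j$ are Fourier coefficients of that density with respect to $\arg v$, so Bessel's inequality bounds $\sum e_j^2$. ∎

*Proof of lemma 3*

Let $E_k=E(\rho e^{-1/k})$ and $y_*=\varphi(0)$, and let $\mathcal C=E_k\cap(-\infty,y_*]$ be the cut. On $E_k\setminus\mathcal C$, put $u=z/(1-z)$ and $w=\log u$, using the principal branch. Then $|{\rm Im}\,w|\le\pi$ and $|1+e^w|\ge1/2$, up to and including the two sides of the cut.

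*Continuation of $D$.* We claim that $|r'(w')|\lesssim\exp(-|{\rm Re}\,w|/2)$ for $w'$ on the segment from $w$ to $tw+\beta$. If $|{\rm Re}\,w|\ge2$, this holds because $|{\rm Re}\,w'|\ge|{\rm Re}\,w|/2$. Otherwise it holds because $|1+e^{w'}|\ge1/4$ for large $k$. The segment has length at most $|t-1|(|w|+1)$, so

$$|r(tw+\beta)-z|\lesssim|t-1|\le k^{-3}.$$

On the closure of $E_k$ we have $1-|z|\gtrsim1/k$. So the segment from $z$ to $r(tw+\beta)$ stays in the disc, at distance $\gtrsim1/k$ from the circle. Hence $D$ is analytic on $E_k\setminus\mathcal C$, with continuous one-sided boundary values away from $y_*$, and

$$|D|\lesssim B|t-1|k^3\quad\text{outside any fixed neighbourhood of }y_*.\tag{19}$$

Near $y_*$ we have $|D|\lesssim B|z|^{-1/2}$, so small circles around $y_*$ contribute nothing in the limit. Cauchy's formula now gives $D(y)=\int(\xi-y)^{-1}\,d\nu(\xi)$. On $\partial E_k$, $d\nu=D\,d\xi/(2\pi i)$. On the cut, $d\nu=\pi^{-1}{\rm Im}\,D_+\,d\xi$, where $D_+$ is the limit from above.

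*The density near the branch point.* Put $\Phi(u)=R(u/(1+u))$. This function is real on the real axis, with $\Phi'(0)=R'(0)$ and $|\Phi''|\lesssim B$ near zero. On the upper side of the cut, $R(z)$ is real, and $R(r(tw+\beta))=\Phi(u_t)$ with $u_t=e^\beta|u|^te^{i\pi t}$. Integrating $\Phi'$ from $\bar u_t$ to $u_t$ gives

$${\rm Im}\,\Phi(u_t)=-e^\beta|u|^t\sin\{\pi(t-1)\}\,\{R'(0)+O(B|u|^t)\}.$$

Divide by $z(1-z)$, which is negative there. At $\xi=y_*-s$, for $0<s\le s_0$, the density of $\nu$ is then

$$(t-1)\,s^{t-1}\chi(s)\,\{R'(0)+O(Bs^{1/2})\},\qquad\text{with }\chi(s)\asymp1.\tag{20}$$

Here $s_0$ is a small constant. On this part of the cut, $v$ is negative and $\log(|v|/\sigma)\asymp s$. Since $|t-1|\log k\le1$,

$$\int_0^{s_0}s^{t-1}|v|^{-j}\,ds\asymp\sigma^{-j}j^{-t}\asymp\sigma^{-j}/j\quad\text{for }1\le j\le k.\tag{21}$$

On the rest of the support of $\nu$ we have $|v|\ge\sigma_1$, where $\sigma_1=|v(y_*-s_0)|\in(\sigma,\rho)$. Combining (19)–(21),

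$$\int|v|^{-j}\,d|\nu|\lesssim B|t-1|\,(\sigma^{-j}/j+k^3\sigma_1^{-j})\quad\text{for }1\le j\le k.\tag{22}$$

For $j=k$, the first term on the right is $d_k$ and the second is $o(d_k)$.

*Conclusion.* Part (c) follows from (18) and (22).

For part (b), choose $s_0$ so small that the last factor in (20) is at least $R'(0)/2$. Then $v^{-k}\,d\nu$ has constant sign for $s\le s_0$. By (21), this piece contributes $\gtrsim d_k$ in modulus to $b_{k-1}(D)$, while the rest contributes $o(d_k)$.

For part (a), integrate (16) against $\nu$. On $[-1,1]$, the terms with $j\ge k$ sum to $O(\int|v|^{-k}\,d|\nu|)=O(d_k)$. On $E(\rho e^{1/k})$ we have $|\mathsf T_j|\le e\rho^j$ for $j<k$. Hence, by (22),

$$|P|\lesssim\sum_{j=1}^k\rho^j\int|v|^{-j}\,d|\nu|\lesssim\rho^kd_k.$$

The constant term of $P$ is absorbed in the term $j=1$, since $|v|\le\rho$ on the support of $\nu$. ∎

*Proof of lemma 4*

Let $\gamma_1,\gamma_2\in[\gamma_-,\gamma_+]$. Write $m_i(x)=\Lambda_i\Phi_i(e^{\gamma_ix})$, where $\Phi_i(u)=R_{Q_i}(u/(1+u))$. By (3) and (4), $\Phi_i$ is analytic and uniformly bounded for ${\rm Re}\,u>0$ and for $|u|<1/4$. So $m_i$ is analytic and uniformly bounded on the connected set

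$$\Omega=\{|{\rm Im}\,x|<\pi/(2\gamma_+)\}\cup\{{\rm Re}\,x<-(\log4)/\gamma_-\}.$$

Put $\epsilon=\|m_1-m_2\|_2$. The curves are uniformly Lipschitz, so $|m_1-m_2|\lesssim\epsilon^{2/3}$ on the given interval. The two-constants theorem (Ransford, 1995, section 4.3) then gives $|m_1-m_2|\lesssim\epsilon^a$ on any fixed compact subset of $\Omega$, for some $a>0$ that depends on the subset.

By lemma 1, there is a fixed negative $x_*$ in the half-plane part of $\Omega$ such that ${\rm Re}\,\Phi_i'(u)\gtrsim1$ for $|u|\le e^{\gamma_-x_*}$. On that disc, $|\Phi_i(u)-\Phi_i(u')|\gtrsim|u-u'|$.

By symmetry we may assume $\gamma_2\le\gamma_1$. The function $m_1$ takes the same value at $x_*$ and at $x_*+2\pi i/\gamma_1$. Therefore

$$\epsilon^a\gtrsim|m_2(x_*+2\pi i/\gamma_1)-m_2(x_*)|\gtrsim|e^{2\pi i\gamma_2/\gamma_1}-1|\gtrsim1-\gamma_2/\gamma_1.$$

The last step uses that $\gamma_2/\gamma_1\in[\gamma_-/\gamma_+,1]$. ∎

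*Proof of lemma 5*

Let $J=\lceil\sqrt n\,\rceil$, and let $Y^{(l)}(s)$ be the number at risk in bin $l$. For $s\le\tau$ this is binomial, with success probability $\gtrsim1/J$. Hence

$${\rm E}\big[I\{Y^{(l)}(s)>0\}/Y^{(l)}(s)\big]\lesssim J/n,\qquad-\log\Pr\{Y^{(l)}(\tau)=0\}\gtrsim\sqrt n.$$

In bin $l$, the Nelson–Aalen estimator is the sum of its compensator and the terminal value $M_l$ of a martingale. Since $\theta_Q$ is Lipschitz, the compensator differs from $m(x)$ by $O(J^{-1}+I\{Y^{(l)}(\tau)=0\})$ for every $x$ in the bin. Different bins have no common jumps, so the $M_l$ are uncorrelated. The first bound in the display gives ${\rm E}M_l^2\lesssim J/n$, and the first claim follows.

For the second claim, the compensators contribute $O(J^{-1}\sup|K|)$ in mean. The martingale part is $\sum_lM_l\int_{\text{bin }l}K\,dx$, whose variance is $\lesssim J\cdot J^{-2}(J/n)\sup|K|^2=n^{-1}\sup|K|^2$. ∎
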